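# The Exact Dimension Range of the Independence Test Based on Coordinatewise Gaussianization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Du, He and Yao (2025) test the independence of a $p$-dimensional and a $q$-dimensional random vector by the largest normal-score covariance, calibrated by a multiplier bootstrap. With $d=pq$ and arbitrary dependence within each vector, they prove that the size converges to the nominal level if $\log d\ll n^{1/8}(\log n)^{-1/4}$. We determine the exact range. For Gaussian or Mammen multipliers, the size converges to the nominal level uniformly over the null hypothesis if and only if $\log d\ll(n/\log n)^{1/3}$, whatever the relative sizes of $p$ and $q$. The same condition is sufficient for Rademacher multipliers. Existing Gaussian approximations for general sums stop short of this boundary, and we reach it through a new approximation for sums of Kronecker products. We also remove a factor $\log n$, and every restriction on the dimension, from the power guarantee.

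*Keywords:* Coordinatewise Gaussianization, Gaussian approximation, independence test, multiplier bootstrap, phase transition.

## 1 Introduction

Let $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,\mathbf Y)\in\mathbb R^p\times\mathbb R^q$, and put $d=pq$. We study the problem
$$
\mathbb H_0:\ \mathbf X\text{ and }\mathbf Y\text{ are independent}\qquad\text{versus}\qquad \mathbb H_1:\ \mathbf X\text{ and }\mathbf Y\text{ are dependent}.
$$

The test of Chang et al. (2025) needs neither moments nor any structure within $\mathbf X$ or $\mathbf Y$. Their Theorem 1, in the general form supplied by their Proposition 1, gives asymptotically correct size when $(\log d)^8(\log n)^2\ll n$. We show that the validity of this test is governed by
$$
\kappa_n=\frac{(\log d)^3\log n}{n}.
$$
There are three conclusions.

(a) If $\kappa_n\to0$, the size tends to the nominal level uniformly over $\mathbb H_0$, for each of their three multipliers.

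(b) If $\kappa_n\not\to0$, this fails for the Gaussian multiplier of their main theorem, and for Mammen's multiplier. If $\kappa_n\to\infty$, the worst-case size for these two multipliers tends to one.

(c) For Gaussian or Rademacher multipliers, signals of order $\{(\log d+\log\log n)/n\}^{1/2}$ are detected in every dimension.

Maxima of rank correlations have been analysed under additional structure. Han, Chen and Liu (2017) treat mutual independence of all components, and Wang, Liu and Feng (2024) treat two vectors with weakly dependent components. Mai, He and Zou (2023) and Zhao (2026) study the estimation error of normal scores.

Arbitrary dependence is usually handled by the Gaussian approximation initiated by Chernozhukov, Chetverikov and Kato (2013, 2017). For bounded summands, its optimal rate was found by He and Cheng (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026); see also Lopes and Masini (2026). Products of normal variables are sub-exponential, and in that case Corollary 2 of Chernozhukov et al. (2026) requires $(\log d)^3(\log n)^2\ll n$. This misses the boundary even if the marginal distributions and the covariance matrix are known. For Gaussian multiplier critical values with bounded data and arbitrary correlations, Chernozhukov and Chetverikov (2026) require $\log d\ll n^{1/5}$.

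Three devices in our proof appear in He and Cheng (2026): log-concavity of smoothed weights, a variational comparison of their curvatures, and an entropy correction in the dual variable. Chernozhukov et al. (2026) also use an entropy correction. Applied directly, these devices yield an error proportional to the largest entry of a summand, which is of order $\log n$ here. The new step replaces $\log n$ by $\sqrt{\log n}$. It uses the Kronecker structure and the fact that Gaussianized components all have the same distribution. Lower bounds for ordinary sums with symmetric, dependent components are given by Chernozhukov et al. (2026, Theorem 4). Conclusion (b) must in addition accommodate ranks and a random critical value.

Sections 2 and 3 recall the test, and Section 4 states the results. The proofs are in the supplementary material.

*Notation.* Write $[k]=\{1,\dots,k\}$ and $a\vee b=\max(a,b)$. The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$, the Kronecker product is $\otimes$, and $Q[u]=u^\top Qu$. The standard normal distribution function is $\Phi$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. The symbols $\mathbb P^*$ and $\mathbb E^*$ denote conditioning on the data. The letters $c,C$ denote positive universal constants that may vary, and $n\ge3$.

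## 2 Coordinatewise Gaussianization

All marginal distribution functions $F_{\mathbf X,j}$ and $F_{\mathbf Y,k}$ are assumed continuous. Thus
$$
U_{ij}=\Phi^{-1}\{F_{\mathbf X,j}(X_{ij})\},\qquad V_{ik}=\Phi^{-1}\{F_{\mathbf Y,k}(Y_{ik})\}
$$
are standard normal, although the vectors $\mathbf U_i$ and $\mathbf V_i$ need not be Gaussian. Put $a_r=\Phi^{-1}\{r/(n+1)\}$. Set $\hat U_{ij}=a_r$ when $X_{ij}$ has rank $r$ among $X_{1j},\dots,X_{nj}$, and define $\hat V_{ik}$ likewise.

## 3 Testing for Independence

With $\hat\gamma_i=\hat{\mathbf U}_i\otimes\hat{\mathbf V}_i$ and $\hat S_n=n^{-1}\sum_i\hat\gamma_i$, the statistic and its bootstrap version are
$$
H_n=\sqrt n\,|\hat S_n|_\infty,\qquad H_n^\dagger=\Big|\frac1{\sqrt n}\sum_{i=1}^n\varpi_i(\hat\gamma_i-\hat S_n)\Big|_\infty .
$$
The multipliers $\varpi_i$ are independent copies of $\varpi$, independent of the data. The test rejects when $H_n$ exceeds
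$$
\widehat{\rm cv}_\alpha=\inf\{t\ge0:\mathbb P^*(H_n^\dagger\le t)\ge1-\alpha\}.
$$

**Condition 1.** $\mathbb E\varpi=0$, $\mathbb E\varpi^2=1$ and $\mathbb E\exp(\varpi^2/4)\le2$.

Condition 1 holds for the Gaussian multiplier, which gives the critical value in Theorem 1 of Chang et al. (2025). It also holds for the Rademacher multiplier and for Mammen's multiplier, whose values are $(1\pm\sqrt5)/2$.

## 4 Theoretical Analysis

### 4.1 Size of the Independence Test

**Theorem 1.** *Under Condition 1 and $\mathbb H_0$, for all $n,p,q$,*
$$
\sup_{\alpha\in(0,1)}\big|\mathbb P(H_n>\widehat{\rm cv}_\alpha)-\alpha\big|\le C(\kappa_n^{1/6}+n^{-1/10}).
$$

We do not claim that the exponents $1/6$ and $1/10$ are optimal. The condition $\kappa_n\to0$, however, cannot be weakened. Let $s_n(\alpha)$ be the supremum of $\mathbb P(H_n>\widehat{\rm cv}_\alpha)$ over all null distributions on $\mathbb R^p\times\mathbb R^q$ with continuous marginals.

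**Theorem 2.** *Let Condition 1 hold with $\mathbb E|\varpi|<1$, and fix $\alpha\in(0,1)$. Along any sequence of triples $(n,p,q)$ with $n\to\infty$:*

(i) *if $\liminf\kappa_n>0$, then $\liminf s_n(\alpha)>\alpha$;*

(ii) *if $\kappa_n\to\infty$, then $s_n(\alpha)\to1$.*

Theorem 2 applies to subsequences. Hence, for Gaussian and Mammen multipliers, **the rejection probability tends to $\alpha$ uniformly over $\mathbb H_0$ if and only if $\log d\ll(n/\log n)^{1/3}$.** This is so even when $q=1$.

**Remark 1.** Theorem 2 remains true if only distributions with smooth positive densities are allowed. The test depends on the data only through ranks. For fixed $(n,p,q)$, adding independent Gaussian noise of vanishing variance preserves all ranks with probability tending to one.

**Remark 2.** The inequality $\mathbb E|\varpi|<1$ excludes only the Rademacher multiplier, for which we prove sufficiency alone. Theorem 2 concerns the multiplier calibration; a permutation calibration controls the size in every dimension. The conditional independence tests of Chang et al. (2025) are not treated here.

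### 4.2 Power of the Independence Test

**Theorem 3.** *Let the multiplier be Gaussian or Rademacher. For all $n,p,q$, $\alpha\in(0,1)$ and $K>0$, if*
$$
\sqrt n\,|\mathbb E(\mathbf U_1\otimes\mathbf V_1)|_\infty\ge\sqrt{6\log(2d/\alpha)}+K\sqrt{\log\log n},
$$
*then $\mathbb P(H_n>\widehat{\rm cv}_\alpha)\ge1-C/K$.*

In Theorem 2 of Chang et al. (2025), the right-hand side has order $(\log d)^{1/2}\log n$. Their proof also needs a variance lower bound and $\log d\ll n^{1/6}(\log n)^{-1/3}$.

### 4.3 Gaussian Approximation for Kronecker Products

Theorems 1 and 2 both rest on the next proposition. Put
$$
B=3\sqrt{\log n},\qquad L=n^{1/8}+\log d .
$$

**Condition 2.** The vectors $\bar{\mathbf U}\in\mathbb R^p$ and $\bar{\mathbf V}\in\mathbb R^q$ are independent. The components of $\bar{\mathbf U}$ share one symmetric distribution, and so do those of $\bar{\mathbf V}$. Every component $T$ satisfies $\mathbb ET^2=1$, $|T|\le B$ and $\mathbb E\exp(T^2/4)\le2$.

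Let $\gamma_i$ be independent copies of $\gamma=\bar{\mathbf U}\otimes\bar{\mathbf V}$, and let $\xi\sim\mathcal N(0,{\rm Cov}\,\gamma)$. Define
$$
M=\Big|\frac1{\sqrt n}\sum_i\gamma_i\Big|_\infty,\qquad M^\dagger=\Big|\frac1{\sqrt n}\sum_i\varpi_i\gamma_i\Big|_\infty,\qquad \psi(t)=\mathbb E(|\xi|_\infty\vee t).
$$

**Proposition 1.** *Under Conditions 1 and 2, for every $t\in\mathbb R$,*
$$
|\mathbb E(M\vee t)-\psi(t)|+|\mathbb E(M^\dagger\vee t)-\psi(t)|\le\frac{CBL}{\sqrt n}.
$$

The entries of $\gamma$ can be as large as $B^2$, but the bound contains only $B$.

---

# Supplementary Material

The standard results called Inequalities 1–4 are stated in Appendix C.

## A Proofs of Theorems 1–3

Let $\chi$ denote clipping to $[-2\sqrt{\log n},2\sqrt{\log n}]$, and put $\sigma^2=\mathbb E\chi(U_{11})^2$. Then $1-C/n\le\sigma^2\le1$. Set
$$
\bar U_{ij}=\chi(U_{ij})/\sigma,\qquad \bar V_{ik}=\chi(V_{ik})/\sigma .
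$$
Under $\mathbb H_0$, these vectors satisfy Condition 2 once $n$ exceeds a universal constant. Let $D$ be the largest of the $p+q$ column distances $|\hat U_{\cdot j}-\bar U_{\cdot j}|_2$ and $|\hat V_{\cdot k}-\bar V_{\cdot k}|_2$. We need two lemmas, proved in Appendix D.

**Lemma 1.** *For every $j$, both $\mathbb E|\hat U_{\cdot j}-U_{\cdot j}|_2^2$ and $\mathbb E|\hat U_{\cdot j}-\bar U_{\cdot j}|_2^2$ are at most $C\log\log n$, and likewise for $V$. Moreover, $\mathbb ED^2\le CL$ and $\mathbb P(D>C\sqrt L)\le e^{-L}$.*

**Lemma 2.** *Under Conditions 1 and 2, ${\rm Var}\{\mathbb E^*(M^\dagger\vee t)\}\le CB^4L/n$ for every $t$.*

Since $L\ge n^{1/8}$, the standard deviation in Lemma 2 is $o(BL/\sqrt n)$.

Write $\Xi(t)=\mathbb P(|\xi|_\infty\le t)$. For any integrable $T$ and $h>0$,
$$
\mathbb E\{T\vee(t+h)\}-\mathbb E(T\vee t)=\int_t^{t+h}\mathbb P(T\le u)\,du .
$$
Use this identity on both sides of $t$, together with Inequality 1, to obtain
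$$
|\mathbb P(T\le t)-\Xi(t)|\le C\sqrt L\,h+\frac2h\max_{u\in\{t-h,t,t+h\}}|\mathbb E(T\vee u)-\psi(u)|.\tag{A.1}
$$

### A.1 Proof of Theorem 1

Put $\omega=BL^{3/2}/\sqrt n$. Since $\omega^{1/3}\le C(\kappa_n^{1/6}+n^{-1/10})$, it suffices to prove the bound $C\omega^{1/3}$. We may assume that $n$ is large and $\omega\le1$.

Entrywise,
$$
\hat U\hat V-\bar U\bar V=(\hat U-\bar U)\bar V+\bar U(\hat V-\bar V)+(\hat U-\bar U)(\hat V-\bar V).
$$
Sum over $i$. Apply Inequality 2 to the first term given the $\mathbf X$ sample, and to the second given the $\mathbf Y$ sample. Apply the Cauchy–Schwarz inequality to the third. Lemma 1 gives
$$
\mathbb E|H_n-M|\le Cn^{-1/2}(\sqrt L\,\mathbb ED+\mathbb ED^2)\le CL/\sqrt n.\tag{A.2}
$$
In particular, $\mathbb EH_n\le CL$ by Proposition 1.

For each $(j,k)$, the vector $(\hat U_{ij}\hat V_{ik}-\bar U_{ij}\bar V_{ik})_{i\in[n]}$ has Euclidean norm at most $2BD$. Centering by $\hat S_n$ changes $H_n^\dagger$ by at most $H_n|\sum_i\varpi_i|/n$. Inequality 2 therefore yields
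$$
\mathbb E|H_n^\dagger-M^\dagger|\le CB\sqrt{L/n}\,\mathbb ED+\mathbb EH_n/\sqrt n\le CBL/\sqrt n.\tag{A.3}
$$

By Proposition 1, (A.2), and (A.1) with $h=\sqrt{\omega/L}$,
$$
\sup_t|\mathbb P(H_n\le t)-\Xi(t)|\le C\sqrt\omega.\tag{A.4}
$$
Proposition 1, Lemma 2 and (A.3) give $\mathbb E|\mathbb E^*(H_n^\dagger\vee u)-\psi(u)|\le C\omega/\sqrt L$ for every $u$. Apply (A.1) conditionally with $h=c\epsilon/\sqrt L$, and then Markov's inequality. For every $t$ and $\epsilon>0$,
$$
\mathbb P\{|\mathbb P^*(H_n^\dagger\le t)-\Xi(t)|\ge\epsilon\}\le C\omega/\epsilon^2 .
$$

Choose $t_\pm$ with $\Xi(t_\pm)=1-\alpha\pm\epsilon$. Then $t_-\le\widehat{\rm cv}_\alpha\le t_+$ outside an event of probability $C\omega/\epsilon^2$. By (A.4),
$$
|\mathbb P(H_n>\widehat{\rm cv}_\alpha)-\alpha|\le\epsilon+C\sqrt\omega+C\omega/\epsilon^2 .
$$
If $1-\alpha\pm\epsilon\notin(0,1)$, the corresponding one-sided bound is trivial. Take $\epsilon=\omega^{1/3}$. $\square$

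### A.2 Proof of Theorem 2

We construct a null distribution under which the maximum can choose the signs of a few extreme observations freely. Their contribution to the bootstrap statistic is then too small by the factor $\mathbb E|\varpi|$. Put $g=(1-\mathbb E|\varpi|)/4>0$.

*Step 1: the distribution.* By symmetry assume $p\ge q$. Fix $K>0$ with $(8K)^3<\liminf\kappa_n$, and fix $\epsilon\in(0,1)$. Define
$$
r=\lfloor K(n/\log n)^{1/3}\rfloor,\qquad N_1=\lceil e^{\epsilon^2r}\rceil,\qquad N_2=\lceil e^{2r}\rceil .
$$
For large $n$ we have $\log p\ge4r$, and so $N_1N_2\le p$. Define $\tau$ by $2\{1-\Phi(\tau)\}=r/n$. Then $\tau^2\sim\frac43\log n$.

Take the following mutually independent variables:

- $I$, Bernoulli with mean $r/n$;
- $A_1,\dots,A_{N_1}$, standard normal conditioned to lie in $[-\tau,\tau]$;
- $T$, standard normal conditioned to exceed $\tau$;
- $\zeta_1,\dots,\zeta_{N_2}$, Rademacher;
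- $Y$, standard normal.

Give $\mathbf X$ the standard normal components
$$
X_{lm}=(1-I)A_l+I\zeta_mT,\qquad l\in[N_1],\ m\in[N_2].
$$
Fill its remaining components with copies of $X_{11}$, and let every component of $\mathbf Y$ equal $Y$. Copies do not affect the test, so we discard them. Thus $q=1$ and $L\le5r$ from now on.

*Step 2: the statistic.* Let $\mathcal I=\{i:I_i=1\}$. With probability tending to one, $|\mathcal I|\le2r$. Given such an $\mathcal I$, the probability that some sign pattern is missing from $\{(\zeta_{im})_{i\in\mathcal I}:m\in[N_2]\}$ is at most $4^r\exp(-e^{2r}4^{-r})\to0$.

Put $\bar T_i=\chi(T_i)/\sigma\in[\tau,B]$, and define
$$
W=\frac1{\sqrt n}\sum_{i\in\mathcal I}\bar T_i|\bar V_i|,\qquad W^\dagger=\frac1{\sqrt n}\sum_{i\in\mathcal I}\bar T_i|\varpi_i\bar V_i|,\qquad b_n=\mathbb EW\ge\frac{cBr}{\sqrt n}.
$$
Chebyshev's inequality gives $W/b_n\to1$ and $W^\dagger/b_n\to1-4g$ in probability.

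Let $\sigma_A^2=\mathbb E\{(1-I)A_1^2\}$, so that $\sigma_A\to1$ and $\varsigma:=\sigma_A/\sigma\le1$. For large $n$, the vector $\{(1-I)A_l/\sigma_A\}_{l\in[N_1]}$ and the scalar $\bar V$ satisfy Condition 2. Denote their maxima, as defined in Section 4.3, by $M_A$ and $M_A^\dagger$.

When every sign pattern occurs, $M=\varsigma M_A+W$. Since $r/\sqrt n\ll b_n$, (A.2) shows that, with probability tending to one,
$$
H_n\ge\varsigma M_A+(1-g)b_n.\tag{A.5}
$$

*Step 3: the bootstrap statistic.* The centering contributes $O_p(r/\sqrt n)=o_p(b_n)$. For $i\in\mathcal I$, use
$$
|\hat U_{i,lm}\hat V_i|\le\bar T_i|\bar V_i|+|\hat U_{i,lm}-\bar U_{i,lm}||\bar V_i|+B|\hat V_i-\bar V_i|.
$$
By the Cauchy–Schwarz inequality and Lemma 1, these observations contribute at most
$$
W^\dagger+O_p(r/\sqrt n)+O_p\big(B\sqrt{r\log\log n/n}\big)=(1-4g)b_n+o_p(b_n),
$$
uniformly in $(l,m)$.

For $i\notin\mathcal I$, the rank of $X_{i,lm}$ depends on $m$ only through the number of negative signs in $(\zeta_{i'm})_{i'\in\mathcal I}$. Hence there are at most $N_1(n+1)$ distinct vectors
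$$
(\hat U_{i,lm}\hat V_i-\bar U_{i,lm}\bar V_i)_{i\notin\mathcal I}.
$$
With probability tending to one, each has norm at most $2BD\le CB\sqrt r$. Also $\log\{2N_1(n+1)\}\le2\epsilon^2r$ for large $n$. By Inequality 2, the observations outside $\mathcal I$ contribute at most $\varsigma M_A^\dagger+C\epsilon b_n$, with probability tending to one.

Take $\epsilon$ small enough that $C\epsilon\le g$. Then, with probability tending to one,
$$
H_n^\dagger\le\varsigma M_A^\dagger+(1-2g)b_n.\tag{A.6}
$$
In particular, the conditional probability that (A.6) fails is $o_p(1)$.

*Step 4: the size.* The components $(1-I)A_l$ are uncorrelated. The Gaussian counterpart of $M_A$ therefore has distribution function $\Xi_A(t)=\{2\Phi(t)-1\}^{N_1}$ for $t\ge0$. The associated values of $L$ and $\omega$ satisfy $L_A\sim\epsilon^2r$ and $\omega_A\to3\epsilon^3K^{3/2}$.

Apply Proposition 1, Lemma 2 and (A.1) with $h=\sqrt{\omega_A/L_A}$. With $z=C\epsilon^{3/2}K^{3/4}$, we obtain
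$$
\sup_t|\mathbb P(M_A\le t)-\Xi_A(t)|\le z,\qquad |\mathbb P^*(M_A^\dagger\le t_n)-\Xi_A(t_n)|\le z+o_p(1)
$$
for large $n$ and any deterministic sequence $t_n$.

Suppose $2z<\alpha$, and choose $t_n$ with $\Xi_A(t_n)=1-\alpha+2z$. By (A.6), with probability tending to one, $\widehat{\rm cv}_\alpha\le\varsigma t_n+(1-2g)b_n$. Now (A.5) and $\varsigma\le1$ give
$$
\mathbb P(H_n>\widehat{\rm cv}_\alpha)\ge1-\Xi_A(t_n-gb_n)-z-o(1).
$$
We have $t_n\sim\epsilon\sqrt{2r}$, so $t_nb_n\ge c\epsilon K^{3/2}$ for large $n$. For fixed $y$, Mills' ratio gives $\Xi_A(t_n-y/t_n)\to(1-\alpha+2z)^{\exp(y)}$. Consequently,
$$
\liminf s_n(\alpha)\ge1-(1-\alpha+2z)^{\exp(cg\epsilon K^{3/2})}-z.\tag{A.7}
$$

For fixed $K$ and $\epsilon\downarrow0$, the right-hand side is $\alpha+c'\epsilon+O(\epsilon^{3/2})$, where $c'>0$ depends on $\alpha,g,K$. This proves (i).

If $\kappa_n\to\infty$, every $K$ is allowed. Take $\epsilon=1/K$ and let $K\to\infty$. Then $z\to0$ and $\epsilon K^{3/2}\to\infty$, so (A.7) proves (ii). $\square$

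### A.3 Proof of Theorem 3

The function $|\Phi^{-1}|$ is convex, and $r/(n+1)$ is the mean of the $r$th uniform order statistic. Jensen's inequality gives $\sum_ra_r^2\le n$ and $\sum_ra_r^4\le3n$. Hence, for every $(j,k)$,
$$
\sum_i(\hat\gamma_{i,jk}-\hat S_{n,jk})^2\le\sum_i\hat U_{ij}^2\hat V_{ik}^2\le3n .
$$
Both multipliers satisfy $\mathbb Ee^{t\varpi}\le e^{t^2/2}$. Therefore $\mathbb P^*(H_n^\dagger>t)\le2de^{-t^2/6}$, and $\widehat{\rm cv}_\alpha\le\sqrt{6\log(2d/\alpha)}$.

For the pair $(j,k)$ maximizing $|\mathbb E(U_{1j}V_{1k})|$, Lemma 1 gives
$$
\begin{aligned}
\sqrt n\,\mathbb E|\hat S_{n,jk}-\mathbb E(U_{1j}V_{1k})|
&\le\sqrt3+n^{-1/2}\,\mathbb E\big(|\hat U_{\cdot j}-U_{\cdot j}|_2|\hat V_{\cdot k}|_2+|U_{\cdot j}|_2|\hat V_{\cdot k}-V_{\cdot k}|_2\big)\\
&\le C\sqrt{\log\log n}.
\end{aligned}
$$
Markov's inequality completes the proof. $\square$

## B Proof of Proposition 1

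We treat $M$ and $M^\dagger$ together by allowing $\varpi$ either to satisfy Condition 1 or to equal $1$. Here and in Appendix E, write $U=(\bar{\mathbf U}^\top,-\bar{\mathbf U}^\top)^\top$ and $V=\bar{\mathbf V}$. Index vectors by
$$
\mathcal A=\{0\}\cup([2p]\times[q]),
$$
giving every Kronecker product the value zero at index $0$. Extend $\gamma=U\otimes V$ and $\xi$ accordingly. Note that $\log|\mathcal A|\le CL$.

Let $v_1,\dots,v_n$ be independent copies of $v=\varpi\gamma/\sqrt n$. For a small constant $\theta>0$, define
$$
\beta=\frac{\theta\sqrt n}B,\qquad F(x)=\frac1\beta\log\sum_{a\in\mathcal A}e^{\beta x_a},\qquad m_s(x)=\mathbb EF(x+\sqrt s\,\xi),\qquad\eta_s=\frac L{ns\log n}.
$$
The gradients $\pi=\nabla F$ and $\nabla m_s$ are strictly positive probability vectors.

For probability vectors, let ${\rm Ent}$ be the Shannon entropy and ${\rm KL}$ the relative entropy. Put ${\rm Hel}^2(\mu,\mu')=\sum_a(\sqrt{\mu_a}-\sqrt{\mu_a'})^2$. Recall that ${\rm Hel}$ is a metric and ${\rm Hel}^2\le{\rm KL}$. The main estimate is the following lemma, proved in Appendix E.

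**Lemma 3.** *There is a universal $\theta\in(0,1)$ such that, for all $s\in[1/n,1]$, all $x$ and all probability vectors $\mu$,*
$$
|\mathbb Em_s(x+v)-m_{s+1/n}(x)|\le\frac1{2\beta}\big[\mathbb E\,{\rm Hel}^2\{\nabla m_s(x+v),\mu\}+\eta_s\big].
$$

For a strictly positive probability vector $\mu$, write $G^\circ(\mu)=\inf_y\{G(y)-\mu^\top y\}$. Every function $G$ used below has the form $\mathbb EF(\cdot+T)$ with $T$ centered. It is smooth and convex, satisfies $G(y+t\mathbf 1)=G(y)+t$, and dominates $\max_ay_a$. Thus the infimum is attained, exactly at the points where $\nabla G=\mu$, and
$$
G(x)=\max_\mu\{G^\circ(\mu)+\mu^\top x\}.\tag{B.1}
$$

Take $u_a=\beta^{-1}\log\{\mu_a/\partial_am_s(y)\}$. Jensen's inequality gives
$$
m_s(y+u)-m_s(y)\le\beta^{-1}\log\sum_a\partial_am_s(y)e^{\beta u_a}=0 .
$$
Evaluating the infimum at $y+u$ shows that, for all $y$,
$$
m_s^\circ(\mu)\le m_s(y)-\mu^\top y-\beta^{-1}{\rm KL}\{\mu\,\|\,\nabla m_s(y)\}.\tag{B.2}
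$$

Let $G_i(y)=\mathbb Em_{1/n}(y+v_1+\dots+v_i)$ and $\epsilon_i=\beta^{-1}\sum_{l=1}^i\eta_{l/n}$. We prove by induction that, for $0\le i\le n$ and all $\mu$,
$$
|G_i^\circ(\mu)-m^\circ_{(i+1)/n}(\mu)|\le\beta^{-1}{\rm Ent}(\mu)+\epsilon_i.\tag{B.3}
$$
The case $i=0$ is immediate. Assume (B.3) for $i-1$, and put $s=i/n$. We use the identity
$$
\mathbb E\,{\rm Ent}(\mu')={\rm Ent}(\mu)-\mathbb E\,{\rm KL}(\mu'\|\mu)\qquad\text{when }\mathbb E\mu'=\mu .
$$

*Upper bound.* Choose $z$ with $\nabla G_i(z)=\mu$, and let $\mu'=\nabla G_{i-1}(z+v)$. Then $\mathbb E\mu'=\mu$ and $G_i^\circ(\mu)=\mathbb E\{G_{i-1}^\circ(\mu')+\mu'^\top v\}$. For any $y$, the induction hypothesis and (B.2) at $y+v$ give
$$
\begin{aligned}
G_i^\circ(\mu)\le{}&\mathbb Em_s(y+v)-\mu^\top y+\beta^{-1}{\rm Ent}(\mu)+\epsilon_{i-1}\\
&-\beta^{-1}\mathbb E\big[{\rm KL}\{\mu'\|\nabla m_s(y+v)\}+{\rm KL}(\mu'\|\mu)\big].
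\end{aligned}
$$
The expression in square brackets is at least $\frac12{\rm Hel}^2\{\nabla m_s(y+v),\mu\}$. By Lemma 3,
$$
G_i^\circ(\mu)\le m_{s+1/n}(y)-\mu^\top y+\beta^{-1}{\rm Ent}(\mu)+\epsilon_i .
$$
Take the infimum over $y$.

*Lower bound.* Choose $y$ with $\mathbb E\nabla m_s(y+v)=\mu$, and let $\mu'=\nabla m_s(y+v)$. For any $z$,
$$
\begin{aligned}
G_i(z)-\mu^\top z&\ge\mathbb E\{G_{i-1}^\circ(\mu')+\mu'^\top v\}\\
&\ge\mathbb Em_s(y+v)-\mu^\top y+\beta^{-1}\mathbb E\,{\rm KL}(\mu'\|\mu)-\beta^{-1}{\rm Ent}(\mu)-\epsilon_{i-1}\\
&\ge m_{s+1/n}^\circ(\mu)-\beta^{-1}{\rm Ent}(\mu)-\epsilon_i .
\end{aligned}
$$
The second line uses the induction hypothesis and $m_s^\circ(\mu')=m_s(y+v)-\mu'^\top(y+v)$. The third uses Lemma 3. This proves (B.3).

Since $\sum_{l\le n}\eta_{l/n}\le CL$, (B.1) and (B.3) imply $\sup_x|G_n(x)-m_{1+1/n}(x)|\le CL/\beta$. Replacing $F$ by the maximum costs at most $CL/\beta$. Removing the extra term $\xi/\sqrt n$ from each side costs at most $C\sqrt{L/n}$. Finally, take $x_0=t$ and $x_a=0$ for $a\ne0$. $\square$

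## C Some Useful Inequalities

**Inequality 1** (Nazarov; Chernozhukov et al., 2017, Lemma A.1). *If $\xi\in\mathbb R^d$ is centered Gaussian with unit variances, then $\mathbb P(t<|\xi|_\infty\le t+h)\le Ch\sqrt{\log(2d)}$ for all $t$ and $h>0$.*

**Inequality 2.** *Consider $N$ possibly dependent sums, each of the form $\sum_ib_iT_i$. Within each sum, suppose that $b$ is deterministic with $|b|_2\le R$, and that the $T_i$ are independent and centered with $\mathbb E\exp(T_i^2/4)\le2$. The largest absolute sum has mean at most $CR\sqrt{\log(2N)}$, and exceeds this bound with probability at most $1/N$.*

**Inequality 3.** (i) *(Gaussian concentration) If $f$ is $1$-Lipschitz and $Z$ is a standard Gaussian vector, then $\mathbb P\{f(Z)>\mathbb Ef(Z)+t\}\le e^{-t^2/2}$ for $t>0$.*

(ii) *(Efron–Stein) If $G$ is a square-integrable function of independent variables, and $G_{-i}$ does not depend on the $i$th variable, then ${\rm Var}(G)\le\sum_i\mathbb E(G-G_{-i})^2$.*

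For Inequalities 2 and 3, see Boucheron, Lugosi and Massart (2013).

**Inequality 4.** *If $Z\sim\mathcal N(0,\sigma_0^2)$, $0\le T\le1$ and $y=\mathbb ET>0$, then $|\mathbb E(ZT)|\le\sigma_0\,y\sqrt{2\log(1/y)}$.*

Indeed, Jensen's inequality gives $\exp\{t\,\mathbb E(ZT)/y\}\le\mathbb E(Te^{tZ})/y\le e^{t^2\sigma_0^2/2}/y$. Optimize over $t$.

## D Proofs of Lemmas 1 and 2

### D.1 Proof of Lemma 1

The Lipschitz argument and the order $\log\log n$ appear in Zhao (2026). We include a proof for completeness.

Let $f(z)=\Phi^{-1}\{(1+e^{-z})^{-1}\}$. Mills' ratio gives $f'(z)\le C(1+|z|)^{-1/2}$. Integrating,
$$
|f(z)-f(z')|\le C|z-z'|(1+|z'|)^{-1/2}.
$$
The $r$th normal order statistic is distributed as $f\{\log(T_r/T'_{n+1-r})\}$, where $T_r$ and $T'_{n+1-r}$ are independent unit-scale gamma variables with the indicated shapes. Also $a_r=f[\log\{r/(n+1-r)\}]$ and $\mathbb E\log^2(T_r/r)\le C/r$. By symmetry,
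$$
\mathbb E|\hat U_{\cdot j}-U_{\cdot j}|_2^2\le C\sum_{r\le(n+1)/2}\frac1{r[1+\log\{(n+1-r)/r\}]}\le C\log\log n .
$$

Since $|a_r|\le\sqrt{2\log(n+1)}$, the contraction $\chi$ fixes every $a_r$. Together with $1-\sigma^2\le C/n$, this gives
$$
|\hat U_{\cdot j}-\bar U_{\cdot j}|_2\le|\hat U_{\cdot j}-U_{\cdot j}|_2+C .
$$
By the rearrangement inequality, $|\hat U_{\cdot j}-U_{\cdot j}|_2$ is the distance from $U_{\cdot j}\sim\mathcal N(0,\mathbf I_n)$ to the set of permutations of $(a_1,\dots,a_n)$. It is therefore a $1$-Lipschitz function of $U_{\cdot j}$. Inequality 3(i) and a union bound over the $p+q\le2d$ columns give the assertions about $D$. $\square$

### D.2 Proof of Lemma 2

Use the index set $\mathcal A$ of Appendix B. Let $G=\mathbb E^*(M^\dagger\vee t)$, and obtain $G_{-i}$ by replacing $\gamma_i$ with zero. Let $a^*$ be a maximizing index for $M^\dagger\vee t$, with $a^*=0$ representing $t$. Then $\delta_i=G-G_{-i}$ satisfies
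$$
0\le\delta_i\le n^{-1/2}\,\mathbb E^*(\varpi_i\gamma_{i,a^*}).
$$
The lower bound is Jensen's inequality. The upper bound follows by evaluating both maxima at $a^*$. By Inequality 2,
$$
|\delta|_2^2\le n^{-1/2}\,\mathbb E^*\max_a\sum_i\delta_i\varpi_i\gamma_{i,a}\le CB^2\sqrt{L/n}\,|\delta|_2 .
$$
Apply Inequality 3(ii). $\square$

## E Proof of Lemma 3

Throughout this appendix, $\theta$ is sufficiently small and constants do not depend on it. Fix $x$ and $s$, and write $\eta=\eta_s$. Put
$$
w_a(y)=\partial_am_s(y)=\mathbb E\pi_a(y+\sqrt s\,\xi),\qquad w_a=w_a(x),\qquad Q_a=-\nabla^2\log w_a(x).
$$
When its argument is omitted, $\pi_a$ is evaluated at $x+\sqrt s\,\xi$. Differentiation gives
$$
\ell_a(u):=u^\top\nabla\log w_a(x)=\sum_{b\ne a}\lambda_{ab}(u_a-u_b),\qquad\lambda_{ab}=\frac{\beta\,\mathbb E(\pi_a\pi_b)}{w_a},\qquad\sum_{b\ne a}\lambda_{ab}\le\beta.\tag{E.1}
$$
Define
$$
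\Delta_a(u)=\ell_a(u)-\log\frac{w_a(x+u)}{w_a},\qquad J_a=\mathbb E\ell_a(\gamma)^2,\qquad J=\sum_{a\ne0}w_aJ_a .
$$

By (E.1), $J_a\le4\beta^2\le n$. Gaussian integration by parts gives $\mathbb E\{\ell_a(\xi)\pi_a\}=\sqrt s\,w_aJ_a$. Inequality 4 then yields $J_a\le2s^{-1}\log(1/w_a)$, and hence
$$
J\le CL/s,\qquad w_0J_0\le1/s.\tag{E.2}
$$
Put $\bar Q_a[u]=Q_a[u]+\ell_a(u)^2$. Since $\nabla^2w_a(x)[u]=w_a\{\ell_a(u)^2-Q_a[u]\}$ and $\sum_aw_a(\cdot)\equiv1$,
$$
\sum_aw_a\,\mathbb E\bar Q_a[\gamma]=2(J+w_0J_0)\le2J+2/s.\tag{E.3}
$$

For $a=(j,k)$, set
$$
\rho=\mathbb E(U_jU),\qquad\varrho=\mathbb E(V_kV),\qquad U^\perp=U-U_j\rho,\qquad V^\perp=V-V_k\varrho .
$$
The entries of $\rho,\varrho$ lie in $[-1,1]$, and those of $U^\perp,V^\perp$ lie in $[-2B,2B]$. We use the decomposition
$$
\gamma=\underbrace{V_k\,(U\otimes\varrho)}_{\gamma^{(1)}}+\underbrace{U_j\,(\rho\otimes V^\perp)}_{\gamma^{(2)}}+\underbrace{U^\perp\otimes V^\perp}_{\gamma^{(3)}},\tag{E.4}
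$$
which depends on $a$. The three vectors are uncorrelated, because $\mathbb E(V_kV^\perp)=0$ and $\mathbb E(U_jU^\perp)=0$. Thus, for any positive semidefinite $Q$,
$$
\mathbb EQ[U\otimes\varrho]+\mathbb EQ[\rho\otimes V^\perp]\le\mathbb EQ[\gamma].\tag{E.5}
$$

We need two further lemmas, proved in Sections E.3 and E.4. Put $c_0=1/128$ and $c_1=c_0/6$.

**Lemma E1.** *Each $Q_a$ is positive semidefinite, each $\Delta_a$ is convex, and $0\le\Delta_a(u)\le e^{6\beta|u|_\infty}Q_a[u]$ for all $u$.*

**Lemma E2.** (i) *For $a\ne0$,*
$$
\mathbb E\big\{(1+\varpi^2)\,\ell_a(v)^2e^{c_1|\ell_a(v)|/\theta}\big\}\le CJ_a/n .
$$
(ii) *With $\Psi_a=\exp\{c_0(U_j^2+V_k^2)/2\}$ for $a=(j,k)$,*
$$
\sum_{a\ne0}w_a\,\mathbb E\big(\Psi_a\bar Q_a[\gamma^{(3)}]\big)\le CL/s .
$$

Write $\mathsf h=\mathbb E\,{\rm Hel}^2\{\nabla m_s(x+v),\mu\}$. Sections E.1 and E.2 show that
$$
|\mathbb Em_s(x+v)-m_{s+1/n}(x)|\le CBn^{-1/2}(J/n+\eta),\tag{E.6}
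$$
$$
J/n\le C(\mathsf h+\eta).\tag{E.7}
$$
Since $B/\sqrt n=\theta/\beta$, Lemma 3 follows by taking $\theta$ small. $\square$

### E.1 Proof of (E.6)

Let $R_a(u)=w_a(x+u)-w_a-w_a\ell_a(u)$. Then
$$
m_s(x+u)-m_s(x)-u^\top\nabla m_s(x)-\tfrac12\nabla^2m_s(x)[u]=\int_0^1\sum_au_aR_a(tu)\,dt .
$$
Let $v'=\xi'/\sqrt n$, where $\xi'$ is an independent copy of $\xi$. Then $m_{s+1/n}(x)=\mathbb Em_s(x+v')$, and $v,v'$ have the same mean and covariance. It therefore suffices to bound $\mathbb E\sum_a|u_a||R_a(tu)|$ for $u=v$ and $u=v'$, uniformly in $t\in[0,1]$.

By Lemma E1,
$$
-\Delta_a(u)\le R_a(u)/w_a=e^{\ell_a(u)-\Delta_a(u)}-1-\ell_a(u)\le\ell_a(u)^2e^{|\ell_a(u)|}.
$$
Since $\sum_aR_a=0$, the upper bound implies
$$
\sum_a|R_a(tu)|\le2\Lambda(u),\qquad\Lambda(u):=\sum_aw_a\ell_a(u)^2e^{|\ell_a(u)|}.\tag{E.8}
$$
The function $K_a(u)=\Delta_a(u)+\ell_a(u)^2e^{|\ell_a(u)|}$ is nonnegative, convex and zero at the origin. It satisfies
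$$
|R_a(tu)|\le w_aK_a(u),\qquad K_a(u)\le e^{6\beta|u|_\infty}\bar Q_a[u].\tag{E.9}
$$

By (E.1), $|\ell_0(v)|\le\theta B|\varpi|\le\varpi^2/8+2\theta^2B^2$. In view of (E.2), the index $0$ contributes at most $Cn^{18\theta^2}/(ns)\le C\eta$ to $\mathbb E\{(1+\varpi^2)\Lambda(v)\}$. Lemma E2(i) handles the other indices, so
$$
\mathbb E\{(1+\varpi^2)\Lambda(v)\}\le C(J/n+\eta).\tag{E.10}
$$

*The case $u=v$.* For $a=(j,k)$, let $\mathcal E_a=\{|U_jV_k|>(1+|\varpi|)B\}$. Outside $\mathcal E_a$ we have $|v_a|\le2(1+\varpi^2)B/\sqrt n$. By (E.8) and (E.10), these terms contribute at most $CBn^{-1/2}(J/n+\eta)$.

On $\mathcal E_a$, use (E.9) and $K_a(v)\le\sum_{r=1}^3K_a(3v^{(r)})$, where $v^{(r)}=\varpi\gamma^{(r)}/\sqrt n$.

For $r=1$, we have $\sqrt n\,|v_a|\le B|\varpi V_k|$ and $\beta|3v^{(1)}|_\infty\le3\theta|\varpi V_k|$. Independence and (E.5) give
$$
\sqrt n\,\mathbb E\{|v_a|K_a(3v^{(1)})\}\le\frac{9B}n\,\mathbb E\big(|\varpi V_k|^3e^{18\theta|\varpi V_k|}\big)\,\mathbb E\bar Q_a[U\otimes\varrho]\le\frac{CB}n\,\mathbb E\bar Q_a[\gamma].
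$$
For $r=2$, the same bound follows from $\sqrt n\,|v_a|\le B|\varpi U_j|$ and $\beta|3v^{(2)}|_\infty\le6\theta|\varpi U_j|$. After multiplication by $w_a$ and summation, (E.3) bounds both terms by $CB(J/n+\eta)$.

For $r=3$, we only have $\beta|3v^{(3)}|_\infty\le12\theta B|\varpi|$. However, on $\mathcal E_a$,
$$
\Psi_a\ge e^{c_0|U_jV_k|}\ge e^{c_0(1+|\varpi|)B}.
$$
If $72\theta\le c_0$, it follows that
$$
\sqrt n\,|v_a|K_a(3v^{(3)})\,\mathbb 1_{\mathcal E_a}\le\frac9n|\varpi|^3B^2e^{-c_0B}\,\Psi_a\bar Q_a[\gamma^{(3)}].
$$
By Lemma E2(ii), the $w_a$-weighted sum of the expectations is at most $CB^2e^{-c_0B}L/(ns)$. This is at most $CB\eta$, since $Be^{-c_0B}\log n$ is bounded.

*The case $u=v'$.* Each $\ell_a(v')$ is centered normal with variance $J_a/n\le1$. Thus $\mathbb E\Lambda(v')\le C(J/n+\eta)$, and (E.8) handles the terms with $|\xi'_a|\le B$. For the other terms, use $|R_a(tv')|\le2w_ae^{|\ell_a(v')|}$ and
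$$
\mathbb E\big(|\xi_a'|\,\mathbb 1_{\{|\xi_a'|>B\}}e^{|\ell_a(v')|}\big)\le Ce^{-B^2/4}=Cn^{-9/4}\le C\eta .\qquad\square
$$

### E.2 Proof of (E.7)

Abbreviate $\ell_a=\ell_a(v)$ and $w_a'=w_a(x+v)$. For $a\ne0$, clip $\ell_a$ to $[-\sqrt\theta,\sqrt\theta]$, subtract the mean of the clipped variable, and call the result $\tau_a$. Set $\tau_0=0$. Then $|\tau_a|\le2\sqrt\theta$ and $\mathbb E\tau_a=\mathbb E\ell_a=0$.

For $a\ne0$, Lemma E2(i) gives $\mathbb E|\ell_a|^3\le C\theta J_a/n$. Hence
$$
\mathbb E(\ell_a\tau_a)\ge\mathbb E\ell_a^2-\theta^{-1/2}\mathbb E|\ell_a|^3\ge(1-C\sqrt\theta)J_a/n .
$$
By (E.8) and (E.10), for small $\theta$,
$$
\mathbb E\sum_a(w_a'-\mu_a)\tau_a=\sum_aw_a\mathbb E(\ell_a\tau_a)+\mathbb E\sum_aR_a(v)\tau_a\ge\frac J{2n}-\eta.\tag{E.11}
$$

Next, $w_a'\le w_ae^{\ell_a}$ and $\tau_a^2\le2\ell_a^2+2\mathbb E\ell_a^2$. For $a\ne0$ we also have $\mathbb Ee^{\ell_a}\le1+\mathbb E(\ell_a^2e^{|\ell_a|})\le C$. Lemma E2(i) therefore gives $\mathbb E\sum_aw_a'\tau_a^2\le CJ/n$. Finally,
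$$
|w_a'-\mu_a|\le2\sqrt{w_a'}\,\big|\sqrt{w_a'}-\sqrt{\mu_a}\big|+\big(\sqrt{w_a'}-\sqrt{\mu_a}\big)^2 .
$$
By the Cauchy–Schwarz inequality, the left-hand side of (E.11) is at most
$$
C\sqrt{\mathsf hJ/n}+2\mathsf h\le J/(4n)+C\mathsf h .\qquad\square
$$

### E.3 Proof of Lemma E1

We use a variational formula of the type introduced by Ball, Barthe and Naor (2003); compare Lemma 4.1 of He and Cheng (2026).

Let $AA^\top=s\,{\rm Cov}(\xi)$, and set
$$
\mathcal W(t,y)=-\log\pi_a(x+tu+Ay)+|y|_2^2/2 .
$$
Let $\nu$ be the probability measure with density proportional to $e^{-\mathcal W(0,y)}$. With derivatives evaluated at $t=0$,
$$
Q_a[u]=\mathbb E_\nu\mathcal W_{tt}-{\rm Var}_\nu(\mathcal W_t).
$$

Put $\mathcal Lf={\rm tr}(\nabla^2f)-\nabla_y\mathcal W^\top\nabla f$. For smooth compactly supported $f$, integration by parts gives
$$
\mathbb E_\nu\mathcal Lf=0,\qquad\mathbb E_\nu(\nabla_y\mathcal W_t^\top\nabla f)=-\mathbb E_\nu(\mathcal W_t\mathcal Lf),\qquad\mathbb E_\nu(\mathcal Lf)^2=\mathbb E_\nu\big(\|\nabla^2f\|_{\rm F}^2+\nabla_y^2\mathcal W[\nabla f]\big),
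$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The Hessian of $-\log\pi_a$ is the form $u\mapsto\beta^2{\rm Var}_\pi(u)$, where ${\rm Var}_\pi(u)=\min_{z\in\mathbb R}\sum_b\pi_b(u_b-z)^2$. Combining these identities,
$$
\mathbb E_\nu\big\{\beta^2{\rm Var}_{\pi(x+Ay)}(u+A\nabla f)+|\nabla f|_2^2+\|\nabla^2f\|_{\rm F}^2\big\}=Q_a[u]+\mathbb E_\nu(\mathcal W_t-\mathbb E_\nu\mathcal W_t-\mathcal Lf)^2.\tag{E.12}
$$

For a probability measure on Euclidean space with a smooth, positive, log-concave density, the functions $\mathcal Lf$, $f\in C_c^\infty$, are dense in the mean-zero subspace of $L^2(\nu)$ (Cordero-Erausquin, Fradelizi and Maurey, 2004). Hence $Q_a[u]$ is the infimum over $f$ of the left-hand side of (E.12). In particular, $Q_a$ is positive semidefinite at every $x$, and $\Delta_a$ is convex and nonnegative.

Replacing $x$ by $x+z$ changes each $\pi_b$ by a factor between $e^{-2\beta|z|_\infty}$ and $e^{2\beta|z|_\infty}$. The variance in (E.12) increases by a factor at most $e^{2\beta|z|_\infty}$, and the density of $\nu$ by a factor at most $e^{4\beta|z|_\infty}$. Thus
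$$
-\nabla^2\log w_a(x+z)[u]\le e^{6\beta|z|_\infty}Q_a[u].
$$
Taylor's formula gives the upper bound on $\Delta_a$. $\square$

### E.4 Proof of Lemma E2

Fix $a=(j,k)$, and define
$$
\delta_{j'}=\mathbb E\big\{(U_{j'}^\perp)^2e^{c_0(U_j^2+U_{j'}^2)}\big\},\qquad\delta'_{k'}=\mathbb E\big\{(V_{k'}^\perp)^2e^{c_0(V_k^2+V_{k'}^2)}\big\}.
$$
These numbers are bounded by $C$. Below, $\sum_b'$ runs over $b=(j',k')\notin\{0,a\}$. We first show that
$$
\sum\nolimits_b'\lambda_{ab}(\delta_{j'}+\delta'_{k'})\le C\sqrt{J_a}.\tag{E.13}
$$
This is the step that uses the equality of the marginal distributions.

*Proof of (E.13).* Let $\phi(u)=e^{u^2/16}$, so that $\phi''(u)\ge e^{u^2/16}/8$. On one of the two end quarters of the segment from $u$ to $y$, every point has modulus at least $(|u|\vee|y|)/2$. Taylor's formula with integral remainder gives
$$
\phi(y)-\phi(u)-\phi'(u)(y-u)\ge c\,(y-u)^2e^{c_0(u^2+y^2)}.
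$$

Put $T=\phi'(U_j)V_k$, so that $\mathbb ET^2\le C$. Given $b=(j',k')$, choose $\varepsilon\in\{-1,1\}$ such that $\tilde U=\varepsilon U_{j'}$ satisfies $\mathbb E\{\phi'(U_j)\tilde U\}\ge0$. Since $|\varrho_{k'}|\le1$ and $\mathbb E\phi(\tilde U)=\mathbb E\phi(U_j)$,
$$
\begin{aligned}
\mathbb E\{T(\gamma_a-\gamma_b)\}&\ge\mathbb E\{\phi'(U_j)(U_j-\tilde U)\}\\
&=\mathbb E\{\phi(\tilde U)-\phi(U_j)-\phi'(U_j)(\tilde U-U_j)\}\\
&\ge c\,\mathbb E\big\{(\tilde U-U_j)^2e^{c_0(U_j^2+U_{j'}^2)}\big\}.
\end{aligned}
$$
Moreover,
$$
\varepsilon U_{j'}^\perp=(\tilde U-U_j)+(1-\varepsilon\rho_{j'})U_j,\qquad(1-\varepsilon\rho_{j'})^2=[\mathbb E\{U_j(U_j-\tilde U)\}]^2\le\mathbb E(\tilde U-U_j)^2 .
$$
It follows that $\delta_{j'}\le C\,\mathbb E\{T(\gamma_a-\gamma_b)\}$. For $b=0$ we have $\mathbb E\{T(\gamma_a-\gamma_0)\}\ge0$. Summing with weights $\lambda_{ab}$ and using (E.1),
$$
\sum\nolimits_b'\lambda_{ab}\delta_{j'}\le C\,\mathbb E\{T\ell_a(\gamma)\}\le C\sqrt{J_a}.
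$$
Exchanging $U$ and $V$ completes the proof of (E.13).

*Proof of (i).* The function $f(y)=y^2e^{c_1|y|/\theta}$ is convex. By (E.4), it suffices to bound $\mathbb E[(1+\varpi^2)f\{3\ell_a(v^{(r)})\}]$ for $r=1,2,3$.

For $r=1$, (E.1) gives $|\ell_a(v^{(1)})|\le2\theta|\varpi V_k|$. By independence and (E.5), the expectation is at most
$$
\frac9n\,\mathbb E\big\{(1+\varpi^2)\varpi^2V_k^2e^{6c_1|\varpi V_k|}\big\}\,\mathbb E\ell_a(U\otimes\varrho)^2\le\frac{CJ_a}n .
$$
The case $r=2$ is the same, using $|\ell_a(v^{(2)})|\le4\theta|\varpi U_j|$.

For $r=3$, introduce the independent variables
$$
\Gamma=\sum\nolimits_b'\lambda_{ab}(U_{j'}^\perp)^2,\qquad\Gamma'=\sum\nolimits_b'\lambda_{ab}(V_{k'}^\perp)^2 .
$$
Since $\gamma_a^{(3)}=\gamma_0^{(3)}=0$, the Cauchy–Schwarz inequality gives $\ell_a(\gamma^{(3)})^2\le\Gamma\Gamma'$. Also $\Gamma'\le4\beta B^2$, and so
$$
|\ell_a(v^{(3)})|/\theta\le2|\varpi|\sqrt{\Gamma/\beta}\le\varpi^2+\Gamma/\beta .
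$$
The expectation is therefore at most $Cn^{-1}\,\mathbb E(\Gamma e^{3c_1\Gamma/\beta})\,\mathbb E\Gamma'$.

The weights $\lambda_{ab}/\beta$ sum to at most one, and $ye^{3c_1y}$ is convex on $[0,\infty)$ and vanishes at zero. Jensen's inequality, the bound $(U_{j'}^\perp)^2\le2(U_j^2+U_{j'}^2)$ and (E.13) give
$$
\mathbb E(\Gamma e^{3c_1\Gamma/\beta})\le\sum\nolimits_b'\lambda_{ab}\delta_{j'}\le C\sqrt{J_a}.
$$
Likewise $\mathbb E\Gamma'\le C\sqrt{J_a}$, and (i) follows.

*Proof of (ii).* We have $w_a\bar Q_a[u]=2w_a\ell_a(u)^2-\nabla^2w_a(x)[u]$. For the first term, independence and (E.13) give
$$
\mathbb E\{\Psi_a\ell_a(\gamma^{(3)})^2\}\le\mathbb E(\Psi_a\Gamma\Gamma')\le CJ_a.\tag{E.14}
$$

For the second term, let $f_b$ be the orthogonal projection in $L^2$ of $\Psi_a\gamma_b^{(3)}$ onto the span of the components of $\gamma^{(3)}$. These components are linear combinations of those of $\gamma$, so $f_b=z_b^\top\gamma$ for a deterministic vector $z_b$. Put $Z_b=z_b^\top\xi$. Then $Z_a=Z_0=0$. Because the terms in (E.4) are uncorrelated, for $b=(j',k')$ and all $b'\in\mathcal A$,
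$$
\mathbb E(Z_b\xi_{b'})=\mathbb E(f_b\gamma_{b'})=\mathbb E(\Psi_a\gamma_b^{(3)}\gamma_{b'}^{(3)}),\qquad\mathbb EZ_b^2\le\mathbb E(\Psi_a\gamma_b^{(3)})^2\le\delta_{j'}\delta'_{k'} .
$$
Gaussian integration by parts now gives
$$
\mathbb E\big(\Psi_a\nabla^2w_a(x)[\gamma^{(3)}]\big)=\frac1{\sqrt s}\sum\nolimits_b'\mathbb E(Z_b\,\partial_b\pi_a)=-\frac\beta{\sqrt s}\sum\nolimits_b'\mathbb E(Z_b\pi_a\pi_b).
$$

Apply Inequality 4 with $y=\mathbb E(\pi_a\pi_b)=w_a\lambda_{ab}/\beta$, and use
$$
y\sqrt{2\log(1/y)}\le C\sqrt L\,\{y+(n|\mathcal A|)^{-2}\},\qquad0<y\le1 .
$$
By (E.13),
$$
\big|\mathbb E\big(\Psi_a\nabla^2w_a(x)[\gamma^{(3)}]\big)\big|\le C\sqrt{L/s}\,\big(w_a\sqrt{J_a}+\beta n^{-2}|\mathcal A|^{-1}\big).
$$
Sum over $a\ne0$ and add the contribution from (E.14). The total is at most $CJ+C\sqrt{L/s}\,(\sqrt J+1)$, which is at most $CL/s$ by (E.2). $\square$
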